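# Counting Winners: A Short Proof of the Inhibitor–Time Tradeoff in Winner-Take-All Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch, Musco and Parter proved that a basic stochastic spiking network with $n$ inputs and $\alpha$ inhibitors needs $\Omega(\log\log n/\log\alpha)$ rounds in expectation to solve the winner-take-all (WTA) problem. Their proof classifies the inhibitors, shows that they are nearly deterministic, and predicts the execution round by round.

We prove the theorem by counting one quantity in two ways. Add firing inputs one at a time in random order, and count how often the newest input is the winner. For a successful network this happens $\Omega(\log n)$ times on average. In round $t$ it can happen at most $(\alpha+1)^{t-1}$ times.

The argument uses only the signs of the weights, so it covers arbitrary wiring and any number of excitatory auxiliary neurons. A second short argument recovers the high probability lower bound of the same paper, in slightly stronger form.

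## 1 Introduction

This paper concerns how quickly a spiking network can select a winner when it has few inhibitory neurons. We give a short, self-contained proof of the main lower bound of Lynch, Musco and Parter [LMP17a].

### 1.1 Model and Problem Statement

**Model.** A *spiking neural network* (SNN) runs in rounds. Each neuron fires at random, with a probability that increases with a weighted sum of the spikes it has just received. A neuron is *excitatory* if its outgoing weights are nonnegative and *inhibitory* if they are nonpositive. Every neuron is one or the other.

**The WTA Problem.** Each of $n$ inputs has a matching output, and some set of inputs fires steadily. The network must settle on one of these inputs, keeping its output firing and all other outputs silent.

**Related Work.** The closest work is [LMP17a], which contains the only proof for general $\alpha$ that we know of. The later account [LMP19] proves lower bounds for one and two auxiliary neurons, and refers to [LMP17a] for larger $\alpha$. A recent report [Sen26, §10.39.7] announces further bounds for one and two auxiliary neurons.

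A related result is Willard's $\Omega(\log\log n)$ bound for selection on a channel with collision detection [Wil86]. Newport [New14] simplified it by enumerating the feedback sequences of the channel. Enumerating all $2^{\alpha t}$ inhibitor sequences in the same way would give only $\Omega(\log\log n/\alpha)$ here.

**Basic WTA Networks.** The bounds of [LMP17a] concern *basic* networks. In these, the outputs are interchangeable, and the auxiliary neurons are inhibitors that sense only the number of firing outputs. We need this structure only for the high probability bound.

### 1.2 Our Contribution

**Computational Tradeoffs.** Throughout, $\alpha\ge1$, $n\ge110$, and

$$L=\sum_{k=2}^n\frac1k,\qquad D=1+\Big\lfloor\log_{\alpha+1}\frac L4\Big\rfloor .$$

Since $4\le\ln(n/2)\le L\le\ln n$, we have $1\le D\le\log_2\ln n$ and $D=\Omega\big(\frac{\log\log n}{\log(\alpha+1)}\big)$. We write $\mathcal{ET}(N)$ and $\mathcal{HT}(N)$ for the expected and high probability convergence times of a network $N$.

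**Theorem 1 (Expected time).** *Let $N$ be any SNN with at most $\alpha$ inhibitors, started with all outputs silent. There is an input, with at least two firing neurons, on which with probability at least $1/2$ none of the first $D$ rounds satisfies WTA. Hence*

$$\mathcal{ET}(N)\ge\frac D2=\Omega\Big(\frac{\log\log n}{\log(\alpha+1)}\Big).$$

**Theorem 2 (High probability time).** *Every basic network $N$ with at most $\alpha$ inhibitors has*

$$\mathcal{HT}(N)=\Omega\Big(\frac{D\log n}{\log(2D)}\Big),\quad\text{and so}\quad \mathcal{HT}(N)=\Omega\Big(\frac{\log\log n}{\log(\alpha+1)}\cdot\frac{\log n}{\log\log\log n}\Big).$$

*This remains true if excitatory auxiliary neurons are also allowed, provided that outputs with silent inputs are forbidden to fire.*

These statements contain Theorems 2 and 7 of [LMP17a]. They also contain the extension in its Appendix C, which has the same proviso on silent inputs. (In the arXiv version, "$\log n\log n$" in Theorem 7 is a misprint for $\log\log n$.) The network constructions of that paper are separate results, and our proofs do not use them.

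**Lower Bound Techniques.** We fix the random choices of the neurons and run the network on a random increasing chain of inputs. As long as the inhibitors behave identically, a larger input can only make more outputs fire. One winner can therefore replace another only where some inhibitor changes its behavior. By round $t$ these changes cut the chain into at most $(\alpha+1)^{t-1}$ pieces. A successful network needs $\Omega(\log n)$ different winners on average.

This replaces both halves of the original proof. There are no inhibitor classes, critical ranges, predicted ranges or concentration bounds.

The ingredients have precedents:

- Fixing the noise to obtain a threshold circuit is from [LMP17b, Lemma 11].
- Cutting a chain where a negated signal changes is Markov's method for circuits with few negations [Mar58]. See [SW93] for bounded depth and [Mor] for probabilistic circuits.
- The count of winners is backwards analysis [Sei93].
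- The comparison of about $\alpha^t$ behaviors with $\log n$ input scales is already in [LMP17a].
- The plan for Theorem 2 is also theirs: a round that is likely to produce a winner may instead silence every output. We implement it with one inequality and the Markov property, in place of their execution tree traversal.

What we add is the use of a random chain, on which the two counts meet directly.

| | [LMP17a] | This paper |
|---|---|---|
| Expected time | $\Omega(D)$, basic wiring | $\Omega(D)$, any wiring |
| High probability time | $\Omega(D\log n/\log\log\log n)$ | $\Omega(D\log n/\log(2D))$ |
| Assumption on biases | no background noise | none |

*Table 1: Lower bounds for networks with $\alpha$ inhibitors.*

### 1.3 Biological Insights in Our Results

In this model, excitation cannot make up for a shortage of inhibition. The basic networks of [LMP17a, Theorem 5] converge in $O(\theta)$ expected rounds using $O(\theta\log^{1/\theta}n)$ inhibitors. For $\alpha\ge(\log\log n)^2$, taking $\theta=\lceil3\log\log n/\log\alpha\rceil$ matches Theorem 1. In that range, richer wiring and extra excitatory neurons improve the expected time by at most a constant factor.

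**Road Map:** Section 2 defines the model. Section 3 counts winners and treats networks without inhibitors. Section 4 proves the two theorems, leaving the last sentence of Theorem 2 to Appendix A.

## 2 Neural Network Model

An SNN has inputs $x_1,\dots,x_n$, outputs $y_1,\dots,y_n$, a finite set of auxiliary neurons, weights $w(u,v)$ and biases $b(v)$. Inputs have no incoming synapses. Inputs and outputs are excitatory. At most $\alpha$ auxiliary neurons are inhibitory, and the rest are excitatory.

We describe firing patterns by sets. The input is a set $X\subseteq[n]$, which does not change over time. The outputs that fire in round $t$ form a set $Y^t\subseteq[n]$, and the auxiliary neurons that fire form a set $Z^t$.

**Network Dynamics.** In each round $t\ge1$, the outputs first respond to $(X,Y^{t-1},Z^{t-1})$. The auxiliary neurons then respond to $(X,Y^t,Z^{t-1})$. The potential $pot(v,t)$ is the sum of $w(u,v)$ over the firing neurons $u$ to which $v$ responds, minus $b(v)$. Neuron $v$ fires exactly when

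$$U_{v,t}\le\frac1{1+e^{-pot(v,t)/\lambda}}.\tag{1}$$

Here $\lambda>0$ is the temperature, and the $U_{v,t}$ are independent and uniform on $[0,1]$. We call these variables the *noise*. Once the noise is fixed, the network is deterministic, and raising a potential never turns a neuron off.

In round $0$, the set $Y^0$ is arbitrary and the auxiliary neurons respond to $Y^0$ alone.

**Basic Networks.** In a basic network all auxiliary neurons are inhibitory, and the only synapses are:

- from $x_i$ to $y_i$, of weight $w^{\rm input}>0$;
- from $y_i$ to itself, of weight $w^{\rm self}>0$;
- from each output to auxiliary neuron $z_j$, of weight $w_j^{\rm out}\ge0$;
- from $z_j$ to each output, of weight $w_j^{\rm inh}\le0$.

All outputs have the same bias. Since $Z^t$ depends only on $Y^t$ and fresh noise, $Y^0,Y^1,\dots$ is a time-homogeneous Markov chain.

**The WTA Problem.** For $X\ne\emptyset$, round $t$ *satisfies WTA* if $Y^t=\{i\}$ for some $i\in X$. For $X=\emptyset$, it satisfies WTA if $Y^t=\emptyset$. The network *converges* in round $t$ if that round satisfies WTA and the outputs then stay unchanged for polynomially many further rounds.

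$\mathcal{ET}(N)$ is the expected time to converge, maximized over $X$ and $Y^0$. Fix any constant $c>0$ and put $\delta=n^{-c}$. Then $\mathcal{HT}(N)$ is the least $t$ such that, for all $X$ and $Y^0$, the network converges in round $t$ with probability at least $1-\delta$. The implied constants in Theorem 2 depend only on $c$.

Let $T$ be the first round that satisfies WTA. Convergence cannot precede $T$, so it suffices to bound $T$ from below.

## 3 Warm Up: Counting Winners

Let $\pi_1,\dots,\pi_n$ be a uniformly random ordering of $[n]$, independent of the noise, and put $X_k=\{\pi_1,\dots,\pi_k\}$. Run the network separately on each of $X_1\subset\dots\subset X_n$, always from $Y^0=\emptyset$ and always *with the same noise*.

Write $Y^t(k)$ for the firing outputs in round $t$ on input $X_k$. Let $s_t(k)$ be the probability, over the ordering and the noise, that this round satisfies WTA. Call $k$ a *takeover in round $t$* if $Y^t(k)=\{\pi_k\}$, that is, if the newest input is the sole winner.

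**Lemma 3 (Success forces takeovers).** *The expected number of takeovers in round $t$ is $\sum_{k=1}^n s_t(k)/k$.*

*Proof.* Condition on the noise and on the set $X_k$. This determines $Y^t(k)$, while $\pi_k$ is still uniform in $X_k$. So $k$ is a takeover with probability $1/k$ if WTA is satisfied, and with probability $0$ otherwise. Take expectations and sum over $k$. ∎

Suppose for a moment that there are no inhibitors. Then a larger input can only raise potentials, so $Y^t(1)\subseteq\dots\subseteq Y^t(n)$. Such a sequence cannot contain two different singletons, so there is at most one takeover. Lemma 3 gives $\sum_k s_t(k)/k\le1$, and hence $s_t(k)\le1/\ln n$ for some $k$.

## 4 WTA with $\alpha$ Inhibitors

### 4.1 Lower Bound for Expected Time

With inhibitors, the reasoning of the warm up still applies on pieces of the chain. Let $C^t(k)$ be the set of all neurons that fire in round $t$ on input $X_k$. We say that a set depending on $k$ *grows* on an interval if it is nondecreasing there under inclusion.

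**Lemma 4 (Few pieces).** *Fix the ordering and the noise. For each $t\ge1$, the range $1\le k\le n$ can be split into at most $(\alpha+1)^{t-1}$ intervals, on each of which $C^t(k)$ grows.*

*Proof.* We first check the following for every $t\ge0$.

> $(*)$ If $C^t(k)$ grows on an interval $I$, and the same inhibitors fire in round $t$ for all $k\in I$, then $C^{t+1}(k)$ grows on $I$.

Consider an output's potential in round $t+1$. Its inhibitory terms are constant on $I$, and its excitatory terms are nondecreasing in $k$. By (1), $Y^{t+1}(k)$ grows on $I$. The same reasoning then applies to the auxiliary neurons, which proves $(*)$.

Since $Y^0$ and $Z^0$ do not depend on $k$, we may apply $(*)$ with $t=0$ and $I=[n]$. This proves the lemma for $t=1$.

Now suppose that $C^t(k)$ grows on an interval. As $k$ moves through it, each inhibitor's state in round $t$ changes at most once. Cutting at these changes leaves at most $\alpha+1$ intervals, and $(*)$ applies to each. This completes the induction. ∎

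*Proof of Theorem 1.* Each interval of Lemma 4 contains at most one takeover in round $t$, because $\{\pi_k\}\not\subseteq\{\pi_{k'}\}$ when $k\ne k'$. By Lemma 3,

$$\sum_{k=1}^n\frac{s_t(k)}k\le(\alpha+1)^{t-1}.\tag{2}$$

Round $0$ does not satisfy WTA, so a union bound over rounds $1,\dots,D$ gives

$$\sum_{k=2}^n\frac{\Pr[T\le D\text{ on }X_k]}{k}\le\sum_{t=1}^D(\alpha+1)^{t-1}\le2(\alpha+1)^{D-1}\le\frac L2 .$$

The weights $1/k$ on the left sum to $L$. Hence $\Pr[T\le D\text{ on }X_k]\le1/2$ for some $k\ge2$. By averaging over $X_k$, the same holds for some fixed input of size $k$. On that input, $\mathrm E[T]\ge D/2$. ∎

### 4.2 High Probability Lower Bound

Let $N$ be a basic network. We may assume that $\mathcal{HT}(N)$ is finite. Fix the input $X$ given by Theorem 1, so that $|X|\ge2$.

**Lower Bound Overview.** Call an output set $Y$ *undecided* if $Y\subseteq X$ and $|Y|\ne1$. No undecided set satisfies WTA. The empty set is undecided, and we call a move to it a *reset*. After a reset, Theorem 1 applies afresh. We show that outputs outside $X$ rarely fire, and that any good chance of a single firing output comes with a fair chance of a reset.

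**Lemma 5 (Outputs outside $X$ stay silent).** *If $Y\subseteq X$, then $\Pr[Y^{t+1}\not\subseteq X\mid Y^t=Y]\le\delta$.*

*Proof.* On the empty input, with $s=\mathcal{HT}(N)$, we have $Y^s=Y^{s+1}=\emptyset$ with probability at least $1-\delta$. So on that input, a step from $\emptyset$ returns to $\emptyset$ with probability at least $1-\delta$.

Compare this with a step from $Y$ on input $X$, using the same noise. Every inhibitor that fires in the first step also fires in the second. An output outside $X$ receives no excitation in either step. So if it is silent after the first, it is silent after the second. ∎

Let $P_j(Y)=\Pr[\,|Y^{t+1}|=j\mid Y^t=Y\,]$.

**Lemma 6 (Trying to win risks a reset).** *If $Y$ is undecided, then $P_0(Y)\ge P_1(Y)^2/4$.*

*Proof.* Condition also on $Z^t$. The outputs now fire independently, with probabilities $p_i<1$. Put $r_i=p_i/(1-p_i)$ and $R=\sum_i r_i$.

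The largest $r_i$ is shared by all $i\in Y$ if $Y\ne\emptyset$, and by all $i\in X$ if $Y=\emptyset$. In both cases it occurs at least twice, so $r_i\le R/2$ for every $i$.

Let $q_j$ be the conditional probability that exactly $j$ outputs fire. Then $q_1=q_0R$, and

$$\frac1{q_0}=\prod_i(1+r_i)\ge\sum_{i<j}r_ir_j=\frac12\sum_ir_i(R-r_i)\ge\frac{R^2}4 .$$

Thus $q_1^2=q_0^2R^2\le4q_0$. Averaging over $Z^t$ gives $P_1(Y)^2\le\mathrm E[q_1^2]\le4P_0(Y)$. ∎

*Proof of Theorem 2.* Put $\varepsilon=1/(4D)$. Since $D\le\log_2\ln n$, we have $\delta\le\varepsilon$ for large $n$. Say that an execution *survives* as long as its output sets are undecided.

An execution from $\emptyset$ fails to survive $D$ rounds only if $T\le D$ or an output outside $X$ fires in those rounds. By Theorem 1 and Lemma 5, it survives them with probability at least $1/2-D\delta\ge1/4$.

Now start from any undecided set. Run the network until $D$ rounds have passed or it is at an undecided set $Y$ with $P_1(Y)\ge\varepsilon$, whichever comes first. Each step before this stopping time ends survival with probability at most $\varepsilon+\delta\le2\varepsilon$. So the execution survives to the stopping time with probability at least $1-2\varepsilon D=1/2$.

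If it stops before $D$ rounds have passed, then by Lemma 6 the next step is a reset with probability at least $\varepsilon^2/4$. After a reset, it survives $D$ more rounds with probability at least $1/4$. From every undecided set, therefore, the execution survives $D$ rounds with probability at least

$$\frac12\cdot\frac{\varepsilon^2}4\cdot\frac14=\frac1{512D^2}.$$

Start from $\emptyset$ and apply this to $j$ consecutive blocks of $D$ rounds. The Markov property gives

$$\Pr[T>jD]\ge(512D^2)^{-j}.$$

For $j=\lceil c\ln n/\ln(512D^2)\rceil-1$, the right side exceeds $\delta$. Hence $\mathcal{HT}(N)>jD=\Omega(D\log n/\log(2D))$. The second form of the bound follows from $\log(2D)=O(\log\log\log n)$. ∎

## 5 Discussion

Section 5 of [LMP17a] asks for lower bounds when auxiliary neurons may be connected to each other. Theorem 1 gives such a bound for every $\alpha$. Its proof also works if the sigmoid in (1) is replaced by any nondecreasing function, which may differ from neuron to neuron.

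For very small $\alpha$, Theorem 1 is not tight for basic networks: with two inhibitors they need $\Omega(\log n/\log\log n)$ rounds [LMP17a]. We do not know whether a self-stabilizing network with arbitrary wiring and a constant number of inhibitors can converge in $O(\log\log n)$ expected rounds.

## A Extension to Excitatory Auxiliary Neurons

We prove the last sentence of Theorem 2. The wiring is that of a basic network, but each weight $w_j^{\rm inh}$ may have either sign, and outputs outside $X$ have firing probability $0$.

Theorem 1 already allows excitatory auxiliary neurons. Silencing the outputs outside $X_k$ preserves $(*)$, because the intersection of two growing sets grows. So Theorem 1 holds in this setting.

The sets $Y^t$ still form a Markov chain. Lemma 5 is immediate, since the probability in question is $0$. The proof of Lemma 6 conditions on $Z^t$ and never uses the signs of the weights $w_j^{\rm inh}$. The proof of Theorem 2 uses only these facts, so it applies unchanged. ∎
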